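# The number of materials needed in a stress-constrained truss under multiple load conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Under one load condition, a minimum-cost truss subject to stress constraints never needs more than two materials. We determine what replaces this result when there are $L\ge2$ load conditions. For every finite list of materials there is a plane ground structure with two load conditions for which each optimal truss contains every material that is not dominated in cost per unit stiffness and in its two limit strains.

Quantitative results are obtained for materials with a common cost, a common stress limit in tension and compression, and Young's moduli that may be chosen freely in $[1,\kappa]$. The worst-case number of materials needed for a small relative error $t$ is of order $1+t^{-1}\ln\kappa$. If $\kappa\ge4$, one linear and one convex program give a feasible truss that costs at most $(1+\sqrt L)/2$ times the optimum. When $\sqrt L\ge2$ is the order of a Hadamard matrix, every smaller factor is NP-hard to guarantee, and no fixed number of materials guarantees a smaller factor for all $\kappa$.

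**Key words** topology optimization, material selection, multiple load conditions, stress constraints, approximation

## 1 Introduction

Minimum-cost design of an elastic truss under stress constraints is well understood when there is a single load condition. Dorn *et al.* (1964) reduced it to linear programming, and Achtziger (1996) treated unequal limits in tension and compression. Stolpe and Svanberg (2004) included the choice of a material for each bar. They proved that the problem remains a linear program, that Young's moduli play no role, and that one material for tension and one for compression are enough.

Their paper ends with a three-bar truss under two load conditions. There, two materials that differ only in Young's modulus give the cost 4.6, whereas either one alone gives 5.0. The example leaves open which materials are needed under several load conditions, how many are needed, and how much of the problem can still be solved efficiently.

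The linear program of plastic design has long been used as a lower bound for multiple load conditions, see Sheu and Schmit (1972). Numerical methods for multi-material design have been developed by Zhang *et al.* (2018), Barjhoux *et al.* (2022) and Mourad *et al.* (2025), among others. Mohagheghian (2026) studied when actuated self-stresses strengthen a given truss, and Yates *et al.* (1982) proved NP-hardness for discrete member sizes. We are not aware of an earlier answer to the questions above.

Our aim is to answer them in the worst case. Proposition 1 identifies exactly which materials in a finite list can be discarded in advance. The remaining results concern materials of the kind used in the three-bar example, which have symmetric stress limits and differ only in modulus. Proposition 2 gives the number of materials needed for a prescribed small error, up to an absolute constant. Proposition 3 gives a method with the guarantee $(1+\sqrt L)/2$ when the moduli can vary by a factor of four. Proposition 4 shows that this factor is sharp in three different senses for infinitely many $L$.

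All lower bounds hold for plane trusses. These trusses contain very short bars and crossing bars. As in Stolpe and Svanberg (2004), the model is linear and ignores buckling and self-weight.

The problem is stated in Sect. 2. Sect. 3 deals with arbitrary lists of materials and Sect. 4 with the number of materials needed for a given accuracy. The method is presented in Sect. 5, and its sharpness is shown in Sect. 6. All lemmas are proved in the Appendix.

The usual vector norms are written $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$. For a matrix $D$, $\|D\|$ is the largest absolute value of an entry.

## 2 Problem formulation

A *material* is given by a cost $q>0$ per unit volume, a Young's modulus $E>0$, and stress limits $\sigma^{\min}<0<\sigma^{\max}$. A *catalogue* $\mathcal M$ is a nonempty compact set of materials, for example a finite list.

Consider a ground structure with $n$ bars and $d$ degrees of freedom. The load conditions are the columns of $P\in\mathbb R^{d\times L}$, $P\ne0$, and the corresponding displacements are the columns of $U$.

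It is convenient to absorb the bar lengths in the notation. Thus $x_j$ is the *volume* of bar $j$, and $r_j$ contains its direction cosines *divided* by its length. The vector $e_j=U^Tr_j\in\mathbb R^L$ then contains its strains. The vector $f_j\in\mathbb R^L$ contains its normal forces *multiplied* by its length. Let $R$ have the columns $r_j$ and let $F$ have the rows $f_j^T$. The problem is

$$
\begin{aligned}
&\text{minimize} && \sum_{j=1}^n q_jx_j\\
&\text{subject to} && RF=P,\\
&&& f_j=x_jE_je_j,\quad e_j=U^Tr_j, &&\forall j,\\
&&& x_j\sigma_j^{\min}\le f_j\le x_j\sigma_j^{\max}, &&\forall j,\\
&&& x_j\ge0,\quad (q_j,E_j,\sigma_j^{\min},\sigma_j^{\max})\in\mathcal M, &&\forall j,
\end{aligned}
\tag{1}
$$

where the inequalities hold componentwise. A feasible solution is called a *design*. Bar $j$ is *present* if $x_j>0$. The strains of absent bars are not restricted.

The optimal value is denoted by $V$. It is denoted by $V_m$ when the present bars may use at most $m$ different materials, freely selected from $\mathcal M$. We also use the linear program of plastic design with unit cost and unit stress limits,

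$$
V_{\rm LP}=\min\Big\{\sum_j x_j:\ RF=P,\ |f_j|_\infty\le x_j\ \ \forall j\Big\}.
\tag{2}
$$

Any pair $(R,P)$ for which $RF=P$ is solvable is called an *instance*. Deleting dependent equations changes neither the admissible forces nor the compatible strains, so $R$ may be assumed to have full row rank. An instance is *plane* if it comes from a two-dimensional ground structure.

We shall construct general instances and then make them plane. A *design with misfit* $D\in\mathbb R^{n\times L}$ is defined as in (1), except that the strains $e_j^T$ are the rows of $R^TU+D$.

**Lemma 1.** *Suppose that an instance has a sequence of designs with misfits tending to zero, costs tending to $A$, and at most $m$ materials each. Then it has a design without misfit, of cost $A$, with at most $m$ materials. In particular, $V$ and $V_m$ are attained.*

**Lemma 2.** *Let an instance, a catalogue, $C\ge1$ and $0<\eta\le1$ be given. There is a plane instance with the same number of load conditions and the following properties.*

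*(a) Each design of the given instance with cost at most $C$ and all nonzero volumes at least $1/C$ yields a design of the plane instance with the same materials, whose cost is at most $\eta$ higher. If $V_{\rm LP}\le C$, then $V_{\rm LP}$ also increases by at most $\eta$.*

*(b) Each design of the plane instance with cost at most $C$ yields a design of the given instance with a misfit $\|D\|\le\eta$, no higher cost and no additional materials.*

*For a fixed catalogue and rational data, the plane instance has rational coordinates and loads and can be constructed in polynomial time.*

Take $C$ large enough for (a) to apply to the optimal designs of interest, and at least one more than their costs. Let $\eta\to0$. By (a), (b) and Lemma 1, the values $V$ and $V_m$ of the plane instance converge to those of the given instance. This holds simultaneously for any finite number of subcatalogues. Strict inequalities between such values therefore need only be proved for general instances.

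## 3 On the necessity of all undominated materials

The cost per unit stiffness and the limit strains of a material $\mu$ are

$$
\rho(\mu)=q/E,\qquad \varepsilon^{\min}(\mu)=\sigma^{\min}/E,\qquad \varepsilon^{\max}(\mu)=\sigma^{\max}/E.
$$

Such ratios are familiar as material indices (Ashby 2005). A material $\nu$ *dominates* $\mu$ if

$$
\rho(\nu)\le\rho(\mu),\qquad \varepsilon^{\min}(\nu)\le\varepsilon^{\min}(\mu),\qquad \varepsilon^{\max}(\nu)\ge\varepsilon^{\max}(\mu).
$$

In terms of the stiffness $k_j=x_jE_j$, a present bar has the cost $\rho_jk_j$, the forces $k_je_j$, and the constraints $\varepsilon_j^{\min}\le e_j\le\varepsilon_j^{\max}$. Hence a material can be replaced by one that dominates it, at unchanged stiffness and no higher cost. Materials with the same three indices are interchangeable, and we keep only one of them. A material is *undominated* if no other material in the catalogue dominates it.

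We show that no further material can be discarded. Let $\mathcal M$ be finite, fix an undominated $\mu$, and put

$$
\hat e=(\varepsilon^{\max}(\mu),\varepsilon^{\min}(\mu)),\qquad a=\min_{\mathcal M}q/\sigma^{\max}.
$$

Let $\bar\varepsilon$ be the largest absolute limit strain in $\mathcal M$. Let $\mathcal T$ be the set of values $\varepsilon^{\max}$ of the materials that attain $a$, and let $\alpha=\min\mathcal T$ and $\beta=\max\mathcal T$.

For $j=1,\dots,6$, let $(f_j^*,t_j^*)$ run through the six combinations of $f^*_j=(1,0),(0,1),(1,1)$ and $t_j^*=\alpha,\beta$. For $j=7,8$, let $f_j^*=(1,1)$ and $t_j^*=\alpha$.

**Lemma 3.** *There are numbers $s_1,\dots,s_6$ with $\sum_{j\le6}s_j=0$ and $\sum_{j\le6}s_jt_j^*f_j^*=-\hat e$ that have the following property. If $s_7=-s_8=K$ is sufficiently large, then for every $t\in\mathcal T^8$ the vector $e=-\sum_{j\le8}s_jt_jf_j^*$ satisfies either $e=\hat e$ or $|e|_\infty>\bar\varepsilon$.*

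**Proposition 1.** *Let $\mathcal M$ be a finite catalogue in which no two materials have the same three indices. Every instance has an optimal design that contains only undominated materials. There is a plane instance with two load conditions in which every optimal design contains every undominated material.*

*Proof.* The first claim follows from the replacement argument above. For the second, it suffices to find for each undominated $\mu$ an instance whose optimal designs all contain $\mu$. These instances can be placed side by side. Deleting any undominated material then raises the optimal value, and this strict inequality carries over to a plane instance.

Use nine bars, numbered $0,\dots,8$. Let $r_1,\dots,r_8$ be the unit vectors of $\mathbb R^8$ and let $r_0=-(s_1,\dots,s_8)^T$. For $\delta>0$, put $f_0^*=\delta\hat e$ and $P=RF^*$. With $s_0=1$, equilibrium and compatibility read

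$$
f_j=f_j^*+s_jz\ \text{ for some }z\in\mathbb R^2,\qquad e_0=-\sum_{j=1}^8s_je_j .
$$

Let $\omega=\hat e_1-\hat e_2>0$ and $\vartheta=1-2\rho(\mu)/(aK\omega)$. Fix $K\ge\sum_{j=1}^6|s_j|$ so large that Lemma 3 applies, $\vartheta>0$, and

$$
\vartheta\rho(\nu)>\rho(\mu)\quad\text{whenever }\nu\in\mathcal M\text{ and }\rho(\nu)>\rho(\mu).
\tag{3}
$$

There is a design with $z=0$ and cost $8a+\delta\rho(\mu)$. In it, each bar $j\ge1$ is fully stressed and made of a material with $q/\sigma^{\max}=a$ and $\varepsilon^{\max}=t_j^*$. Bar 0 is made of $\mu$ and has stiffness $\delta$.

Now consider an optimal design, with bar costs $c_j$ and $z=(\zeta+\xi,\zeta-\xi)$. Since $c_j\ge a\max\{f_{j1},f_{j2}\}$,

$$
c_j\ge a(1+s_j\zeta-|s_j\xi|)\quad(1\le j\le6),\qquad c_7+c_8\ge a(2+2K|\xi|).
$$

Summation gives $\sum_{j\ge1}c_j\ge8a+aK|\xi|$, and hence

$$
c_0+aK|\xi|\le\delta\rho(\mu).
\tag{4}
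$$

It follows that $f_{01}-f_{02}=\delta\omega+2\xi\ge\vartheta\delta\omega$, so bar 0 is present. It also follows that $f_0=O(\delta)$, and thus $z=O(\delta)$.

Suppose that along a sequence $\delta\to0$ there are optimal designs in which bar 0 is not made of $\mu$. We may assume that all nine materials are constant along the sequence.

For $j\ge1$ we have $x_j\sigma_j^{\max}\ge1-O(\delta)$, while $\sum_{j\ge1}c_j\le8a+O(\delta)$. Therefore $q_j/\sigma_j^{\max}=a$ and $x_j\sigma_j^{\max}\to1$. Consequently $e_j\to t_jf_j^*$ for some $t_j\in\mathcal T$. Since $|e_0|_\infty\le\bar\varepsilon$, Lemma 3 gives $e_0\to\hat e$.

The material $\nu$ of bar 0 thus admits both limit strains of $\mu$. Moreover, $k_0=(f_{01}-f_{02})/(e_{01}-e_{02})$ satisfies $\liminf k_0/\delta\ge\vartheta$. By (4), $\vartheta\rho(\nu)\le\rho(\mu)$, and by (3), $\rho(\nu)\le\rho(\mu)$. So $\nu\ne\mu$ dominates $\mu$, a contradiction. ∎

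Thus a material with an arbitrarily poor ratio of strength to cost can be indispensable under two load conditions. The saving in this construction may be very small. The following sections show that the dependence on many materials persists when an error is tolerated.

## 4 On the number of materials needed for a given accuracy

From now on the catalogue is

$$
\mathcal M_\kappa:\qquad q=1,\qquad \sigma^{\max}=-\sigma^{\min}=1,\qquad 1\le E\le\kappa .
$$

A material is identified by its limit strain $\varepsilon=1/E$, which is also its cost per unit stiffness. The conditions on bar $j$ become

$$
x_je_j=\varepsilon_jf_j,\qquad |f_j|_\infty\le x_j,
$$

and $V_{\rm LP}\le V\le V_m$. Under one load condition these three values coincide (Stolpe and Svanberg 2004).

Let $\Gamma(L,m,\kappa)$ be the supremum of $V_m/V$ over all plane instances with $L$ load conditions. It is nondecreasing in $L$, since a load condition may be repeated.

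The lower bounds use the following construction. A *cell* is an instance $(R_0,P_0)$ with $n$ bars, together with a matrix $S\in\{-1,1\}^{n\times L}$ such that $R_0S=P_0$. Take $M$ copies of the cell and weights $w_1,\dots,w_M\in[1/\kappa,1]$. Add $L$ common degrees of freedom, with displacement matrix $Z\in\mathbb R^{L\times L}$, so that the strain matrix of copy $i$ is

$$
R_0^TU_i+w_iSZ .
\tag{5}
$$

Choose the loads so that the equilibrium equations are

$$
R_0F_i=P_0\quad\forall i,\qquad \sum_{i=1}^M w_iS^T(F_i-S)=0.
\tag{6}
$$

This *coupled instance* has two useful properties. First, $V\le Mn$: take $F_i=S$, $U_i=0$, $Z=I$, unit volumes, and the material $\varepsilon=w_i$ throughout copy $i$. Second, in any design, copy $i$ is a design of the cell with misfit $w_iD$, where $D=SZ$ is the same for all copies.

We shall use cells that are cheap only when one of their materials matches the misfit. For two load conditions, take

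$$
R_0=\begin{pmatrix}2&2&1&-1\\1&-1&2&2\end{pmatrix},\qquad
S^T=\begin{pmatrix}1&1&1&1\\1&1&-1&-1\end{pmatrix},\qquad P_0=R_0S.
\tag{7}
$$

**Lemma 4.** *Every design of the cell (7), with any misfit $D$, costs at least 4. There are linear functionals $\psi_1,\dots,\psi_4$ such that, if the cost is at most $4+\delta$ with $\delta\le1/100$, then some present bar $j$ satisfies $\psi_j(D)>0$ and $|\ln(\psi_j(D)/\varepsilon_j)|\le10\delta$.*

**Proposition 2.** *For all $L\ge2$, $m\ge1$ and $\kappa>1$,*

$$
1+\frac1{1600}\min\Big\{1,\frac{\ln\kappa}{m}\Big\}\le\Gamma(L,m,\kappa)\le\kappa^{1/m}.
$$

*Hence, for $0<t<1/1600$, the least $m$ that guarantees $V_m\le(1+t)V$ lies between $\ln\kappa/(1600t)$ and $\lceil\ln\kappa/\ln(1+t)\rceil$.*

*Proof.* In an optimal design, keep all stiffnesses and round each $\varepsilon_j$ upwards to one of the values $\kappa^{-i/m}$, $0\le i<m$. The design remains feasible, and its cost grows by at most the factor $\kappa^{1/m}$.

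For the lower bound, couple $M=8m$ copies of (7) with $w_i=\kappa^{-i/M}$. Then $V=4M$. Put $\delta=\min\{1,(\ln\kappa)/m\}/200$ and consider a design with at most $m$ materials.

To each copy of cost at most $4+\delta$, Lemma 4 assigns an index $j$ and a material. If two copies $i\ne i'$ received the same pair, then

$$
\frac{\ln\kappa}{8m}\le|\ln(w_i/w_{i'})|\le20\delta\le\frac{\ln\kappa}{10m},
$$

which is impossible. So at most $4m=M/2$ copies cost at most $4+\delta$. Thus $V_m\ge4M+M\delta/2=(1+\delta/8)V$. Plane instances approach this ratio by Lemmas 1 and 2. ∎

## 5 On the sufficiency of a few materials for a weaker guarantee

By Proposition 2, the number of materials needed for a small error grows without bound with $\kappa$. We now show that this growth stops at every factor larger than

$$
\gamma=\frac{1+\sqrt L}{2}.
$$

Let $(x^*,F^*)$ solve the linear program (2). For a parameter $\theta\ge0$, consider the convex problem

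$$
\begin{aligned}
&\underset{U}{\text{maximize}} && 2\operatorname{tr}(P^TU)-\theta\sum_jx_j^*\,|U^Tr_j|_2^2\\
&\text{subject to} && |U^Tr_j|_2^2\le1,\quad\forall j.
\end{aligned}
\tag{8}
$$

This is a displacement formulation of minimum compliance design, of the type studied by Achtziger *et al.* (1992). Here the plastic design supplies the lower bounds $\theta x_j^*$ on the stiffnesses. The materials are selected afterwards, from the strains.

**Lemma 5.** *Let $1/2<\tau_0\le1$ and $m\ge1$. There is a set $\mathcal E\subset[1/4,1]$ with at most $m$ elements such that, for every $\tau\in[0,1]$, some $\varepsilon\in\mathcal E$ satisfies*

$$
0\le\varepsilon-\tau\le(\tau-\tau_0)^2+4\pi^2/m^2 .
$$

**Proposition 3.** *Let the catalogue be $\mathcal M_\kappa$ with $\kappa\ge4$. Every instance with $L$ load conditions satisfies*

$$
V\le\gamma V_{\rm LP},\qquad V_m\le\Big(\gamma+\frac{4\pi^2\sqrt L}{m^2}\Big)V_{\rm LP}.
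$$

*The $m$ materials can be chosen to depend only on $L$ and $m$. For rational data and rational $t>0$, a design of cost at most $(1+t)\gamma V_{\rm LP}$ can be computed in polynomial time.*

*Proof.* The feasible set of (8) is compact, and $U=0$ is strictly feasible. There are thus an optimal $U$, with strains $e_j$, and multipliers $\lambda_j\ge0$ such that

$$
P=\sum_jk_jr_je_j^T,\qquad k_j=\theta x_j^*+\lambda_j,\qquad \lambda_j=\lambda_j|e_j|_2^2 .
$$

Give bar $j$ any material with $|e_j|_\infty\le\varepsilon_j\le1$, and put $x_j=k_j\varepsilon_j$ and $f_j=k_je_j$. This is a design. Since $RF^*=P$,

$$
\sum_jk_j|e_j|_2^2=\operatorname{tr}(P^TU)=\sum_je_j^Tf_j^*\le\sum_jx_j^*|e_j|_1 .
$$

Together with $\lambda_j\varepsilon_j\le\lambda_j=\lambda_j|e_j|_2^2$, this gives

$$
\sum_jx_j\le\sum_jx_j^*\big(\theta\varepsilon_j+|e_j|_1-\theta|e_j|_2^2\big).
\tag{9}
$$

Take $\theta=\sqrt L$, and put $\tau=|e_j|_\infty$ and $\tau_0=(\theta+1)/(2\theta)$. A largest component of $e_j$ contributes $\tau-\theta\tau^2$ to $|e_j|_1-\theta|e_j|_2^2$. Each other component contributes at most $1/(4\theta)$. The bracket in (9) is therefore at most

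$$
\theta\varepsilon_j+\tau-\theta\tau^2+\frac{L-1}{4\theta}
=\gamma+\theta\big(\varepsilon_j-\tau-(\tau-\tau_0)^2\big).
\tag{10}
$$

Choose $\varepsilon_j=\max\{\tau,1/4\}$. For $\tau<1/4$ we have $1/4-\tau\le(1/2-\tau)^2\le(\tau_0-\tau)^2$. So (10) is at most $\gamma$ for all $\tau$, which proves the first bound. Choosing $\varepsilon_j$ from Lemma 5 instead proves the second.

For the computational claim, add the barrier $\nu\sum_j\ln(1-|e_j|_2^2)$ to the objective of (8), with $\nu=tV_{\rm LP}/(2n)$. The argument applies with

$$
\lambda_j=\frac{\nu}{1-|e_j|_2^2}=\lambda_j|e_j|_2^2+\nu .
$$

This adds $n\nu$ to the right side of (9), and gives $\nu\le\lambda_j\le\sqrt L\,V_{\rm LP}+n\nu$.

The new objective is strongly concave, so polynomially many digits of its maximizer can be computed in polynomial time (Grötschel *et al.* 1988). The stiffness matrix $\sum_jk_jr_jr_j^T$ is bounded below by $\nu RR^T$. Hence polynomially many digits make the relative error in the cost, and the errors in the stresses, a small fraction of $\min\{t,1\}$. Scaling all volumes by a common factor leaves the forces unchanged and restores exact feasibility within the stated cost. ∎

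For $L=1$ we have $\gamma=1$, so the exactness of the linear program is recovered. Taking $\theta=0$ and $\varepsilon_j=1$ in (9) gives the simpler bound $V_1\le\sqrt L\,V_{\rm LP}$ for the ordinary minimum compliance design. No novelty is claimed for that bound. Material selection asymptotically halves it.

## 6 On the sharpness of the factor

Let $A$ be a Hadamard matrix of order $h\ge2$, that is, a matrix with entries $\pm1$ and $AA^T=hI$. Put $L=h^2$. Following a classical construction (Goethals and Seidel 1970), define the $L\times L$ matrix

$$
H_{(a,b),(c,d)}=A_{ab}A_{ad}A_{cb}A_{cd}.
$$

It is symmetric, its diagonal entries are 1, and the orthogonality of the rows and columns of $A$ gives $H^2=LI$. Hence $\Pi=(I+H/h)/2$ is an orthogonal projection with $h\operatorname{tr}\Pi=\gamma L$. We use the cell

$$
R_0=\Pi,\qquad S=H,\qquad P_0=\Pi H=h\Pi .
\tag{11}
$$

For $L=4$ this is, up to signs and scale, a node held by four bars in tetrahedral directions and loaded along each bar in turn.

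The next lemma rests on a trace identity of the kind introduced by Foster (1949) for electrical networks. Similar matrices and the same constant occur in the theory of projection constants (König *et al.* 1983).

**Lemma 6.** *Let $0<\delta<1$. There are a number $\Lambda\ge2$ and a finite set $\Psi$ of linear functionals, both independent of $\kappa$, with the following property. If a design of the cell (11) with misfit $D$ costs at most $(\gamma-\delta)L$, then*

$$
\Lambda^{-1}\le\psi(D)/\varepsilon_j\le\Lambda
$$

*for some $\psi\in\Psi$ and some present bar $j$. For this bar, $\|D\|\ge\varepsilon_j/(L^2\Lambda)$.*

**Proposition 4.** *Let $L=h^2$, where $h\ge2$ is the order of a Hadamard matrix, and let $1\le\gamma'<\gamma$. The following statements hold for the catalogue $\mathcal M_\kappa$ and plane instances with $L$ load conditions.*

*(a) For every $\kappa\ge1$ there is an instance with $V>\gamma'V_{\rm LP}$.*

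*(b) For every $m$ and all sufficiently large $\kappa$ there is an instance with $V_m>\gamma'V$. For all sufficiently large $\kappa$ there is also an instance with $V_1>\gamma'V_2$.*

*(c) For every fixed $\kappa\ge1$ it is NP-hard to approximate $V$ within the factor $\gamma'$.*

*Proof.* Fix a rational $\delta\in(0,1)$ with $\gamma-\delta>\gamma'(1+2\delta)$, and take $\Lambda$ and $\Psi$ from Lemma 6. In (a) and (b) it is enough to construct general instances, by Lemmas 1 and 2.

(a) For the cell itself, $F=H$ gives $V_{\rm LP}\le L$. Lemma 6 with $D=0$ gives $V>(\gamma-\delta)L$.

(b) Couple $M$ copies of the cell with $w_i=\Lambda^{-3i}$, and let $\kappa\ge\Lambda^{3M}$. Then $V\le ML$. The same functional and material cannot satisfy Lemma 6 for two different copies, since their weights would then differ by at most the factor $\Lambda^2$. Hence

$$
V_m\ge(M-m|\Psi|)(\gamma-\delta)L,
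$$

which exceeds $\gamma'ML$ for large $M$.

For the second claim, take a single copy with weight $w$, let $\kappa\ge1/w$, and add $L$ bars whose strain matrix is $Z$. Denote their force matrix by $F'$, and choose the loads so that the last equation in (6) becomes

$$
F'+wH^T(F-H)=\delta I .
$$

Use the design of Sect. 4 in the cell, and give each new bar the volume $\delta$ and the material $\varepsilon=1$. This shows that $V_2\le(1+\delta)L$.

Any design of cost at most $(\gamma-\delta)L$ satisfies

$$
\|H^T(F-H)\|\le(\gamma+1)L .
\tag{12}
$$

If $w(\gamma+1)L<\delta$, all the new bars are therefore present. If only one material $\varepsilon$ is used, then $\|Z\|\le\varepsilon$, and the misfit of the cell is at most $wL\varepsilon$. This contradicts Lemma 6 when $w<1/(L^3\Lambda)$. Thus $V_1>(\gamma-\delta)L$ for small $w$.

(c) We use the NP-complete problem PARTITION (Karp 1972): given positive integers $b_1,\dots,b_N$, decide whether $\sum_p\pm b_p=0$ for some choice of signs.

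Take a single copy of the cell with weight 1, and denote the rows of $Z$ by $z_1,\dots,z_L$. For each $i\le L$ and $p\le N$, add a degree of freedom with displacements $y_{ip}\in\mathbb R^L$. Add also two bars with strains $B(y_{ip}\pm z_i)$ and forces $f_{ip}^\pm$, where $B$ is chosen below.

Put $T=(\gamma+1)L+1$. Choose the loads so that equilibrium consists of $\Pi F=h\Pi$ and

$$
B(f_{ip}^++f_{ip}^-)=Tb_p(1,\dots,1),\qquad
B\sum_p(f_{ip}^+-f_{ip}^-)+\big(H^T(F-H)\big)_i=0,
\tag{13}
$$

where the last term is row $i$ of the matrix. Choose a rational $0<\eta\le\delta$ and an integer $B\ge T\sum_pb_p/\delta$, both of polynomial bit length, such that

$$
2L/B+\eta<1/(\kappa L^2\Lambda).
\tag{14}
$$

Suppose that a partition exists. From each pair keep the bar with the sign given to $b_p$, with volume $Tb_p/B$. Use $E=1$ everywhere, and the design of Sect. 4 in the cell. Equations (13) hold, and $y_{ip}$ can be chosen so that the retained bar has strains $(1,\dots,1)$. The cost is at most $(1+\delta)L$.

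Suppose that no partition exists. Consider a design with misfit at most $\eta$ and cost at most $(\gamma-\delta)L$. By the first equation in (13), at least one bar of each pair is present.

If for some $i$ exactly one bar of each pair were present, the first term of the second equation would have components of absolute value at least $T$. This contradicts (12). So for each $i$ both bars of some pair are present. Subtracting their strains gives $2B|z_i|_\infty\le2+2\eta$, whence $\|Z\|\le2/B$.

The total misfit of the cell is then at most $2L/B+\eta$. Since $\varepsilon_j\ge1/\kappa$, inequality (14) contradicts Lemma 6. Hence no such design exists.

Now apply Lemma 2 with this $\eta$ and $C=B+2\gamma L$. In polynomial time we obtain a plane instance with $V\le(1+2\delta)L$ if a partition exists, and $V>(\gamma-\delta)L$ otherwise. ∎

For $L=4,16,64,144,\dots$ as in Proposition 4, and fixed $\kappa\ge4$, the polynomial-time approximation threshold is therefore exactly $(1+\sqrt L)/2$, unless P = NP. For these $L$ and every $m$, Propositions 3 and 4 also give

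$$
\frac{1+\sqrt L}{2}\;\le\;\sup_{\kappa\ge4}\Gamma(L,m,\kappa)\;\le\;\frac{1+\sqrt L}{2}+\frac{4\pi^2\sqrt L}{m^2}.
$$

So the worst-case penalty for using only $m$ materials tends to $(1+\sqrt L)/2$, and not to 1, as $m\to\infty$.

For other $L\ge4$, one may use the largest admissible $h^2\le L$ and repeat a load condition. Hadamard matrices of order $p+1$ exist for all primes $p\equiv3\pmod4$ (Paley 1933), and the ratio of consecutive such primes tends to 1. Hence the factor $\gamma$ is sharp up to $1+o(1)$ as $L\to\infty$. The exact constants for the remaining values of $L$, including $L=2$, are not determined here.

## Appendix

*Proof of Lemma 1.* Volumes, forces and materials range over compact sets. Pass to a subsequence along which they converge, and along which the set of present bars and its partition by material are constant. The limit uses at most $m$ materials and satisfies equilibrium and the stress constraints. In particular, bars of zero volume have zero forces.

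Let $J$ be the set of bars present in the limit. For $j\in J$, the strains $f_j/(x_jE_j)$ converge. Their distance from the linear space $\{(U^Tr_j)_{j\in J}\}$ tends to zero, so the limit belongs to that space. This gives the required design.

Finally, (1) is feasible with one material: take equal and sufficiently large volumes. The lemma applied to a minimizing sequence gives attainment.

*Proof of Lemma 2.* We first build a linkage that computes $R^Tu$, in the spirit of Kempe (1876). Its bars are called *auxiliary*.

Place a support at the origin. For $i=1,\dots,d$, place a free node at $(0,2i)$ and join it to a support at $(0,2i+1)$. Call its horizontal displacement $u_i$. Say that a horizontal line *carries* a linear form in $u$ if this form is the horizontal displacement of its rightmost node whenever no auxiliary bar is elongated. Initially the line $y=0$ carries 0 and the line $y=2i$ carries $u_i$.

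Suppose that the line $y=a$, $a\ne2i$, carries $\varphi$, and let $v$ be a real number. Let $c$ be the next unused even height, and let $X$ exceed the abscissae of all free nodes by one. Add three free nodes, each with two bars:

- $N_1=(X,2i)$, joined to the previous rightmost node on its line and to a support at $N_1+(-v,1)$;
- $N_2=(X,a)$, joined to the previous rightmost node on its line and to $N_1$;
- $N_3=(X+c-a,c)$, joined to $N_2$ and to a support at $N_3+(0,1)$.

Without elongations their displacements are $(u_i,vu_i)$, $(\varphi,vu_i)$ and $(\varphi+vu_i,0)$. The old lines carry the same forms as before, and the line $y=c$ carries $\varphi+vu_i$. For each $j$, start from $y=0$ and take $d$ such steps with $v=R_{ij}$. This produces an output node for $r_j^Tu$.

Each added node is attached by two nonparallel bars. Hence $u$ and the vector $\lambda$ of auxiliary elongations are linear coordinates for the nodal displacements. The horizontal displacements of the output nodes are $R^Tu+G\lambda$, and inspection of the three steps gives $\|G\|\le2+\|R\|$. Let $g$ be the resulting bound on the sum of the absolute entries of $G$. All auxiliary bars have lengths $l_a\ge1$.

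Shrink the linkage by a factor $t$, which does not change $G$. Join output node $j$ by a horizontal *main* bar of length 1 to a support on its left. The main strains are $R^Tu+G\lambda$. The ground structure has no mechanism, since $R$ has full row rank.

Choose $F^0$ with $RF^0=P$. Let $\Phi$ be at least $C$, $\|F^0\|$ and $C\max_{\mathcal M}\max\{\sigma^{\max},-\sigma^{\min}\}/q$. Apply the forces $F^0$ horizontally at the output nodes. In every load condition, also pull the ends of each auxiliary bar $a$ apart by forces of size $(2g\Phi+1)l_a$. Collect these sizes in a matrix $Q$. By virtual work, the main forces $F$ and the auxiliary forces $F'$ are in equilibrium exactly when

$$
RF=P,\qquad F'=Q-G^T(F-F^0).
\tag{15}
$$

A design of cost at most $C$ has $\|F\|\le\Phi$, so all entries of $F'$ are positive. Every auxiliary bar is then present and has elongations at most $\bar\varepsilon tl_a$ in absolute value, where $\bar\varepsilon$ is the largest absolute limit strain. The main bars form a design of $(R,P)$ with misfit at most $g\bar\varepsilon t\max_al_a$. This proves (b) for small $t$.

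For (a), copy the given design, with forces $F$ and stiffnesses $k_j$, to the main bars. Make the auxiliary bars of one of its materials. Give them areas, independent of $t$, that suffice for all forces (15) arising from main forces of size at most $\Phi+1$.

The elastic forces $\hat F$ of this truss minimize the complementary energy

$$
\sum_{k_j>0}|\hat f_j|_2^2/k_j+tW(\hat F),
$$

subject to $R\hat F=P$ and zero forces in absent bars. Here $tW\ge0$ is the auxiliary contribution, and $W$ does not depend on $t$. Since $F$ minimizes the first term on the same affine space,

$$
\sum_{k_j>0}|\hat f_j-f_j|_2^2/k_j\le tW(F).
$$

Thus the main forces change by $O(\sqrt t)$. So do the main stresses, because nonzero volumes are at least $1/C$. Multiplying all areas by $1+O(\sqrt t)$ restores the stress constraints. The auxiliary bars cost $O(t)$, so the total increase is $O(\sqrt t)$. The claim about $V_{\rm LP}$ follows directly from (15).

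For a fixed catalogue, all implied constants are polynomially bounded in $n$, $d$, $L$, $C$, $\|R\|$ and $\|F^0\|$. A rational $t$ of polynomial bit length therefore suffices. The loads are rational, since the forces applied to an auxiliary bar are rational multiples of the difference of its end points.

*Proof of Lemma 3.* The points $t_j^*f_j^*$, $j\le6$, affinely span the plane, so the stated equations have a solution. Let $\mathcal N$ be the solution space of the corresponding homogeneous equations.

Suppose that $t\in\mathcal T^6$ satisfies $\sum_{j\le6}s_jt_jf_j^*=0$ for all $s\in\mathcal N$. We claim that $t=t^*$. This is clear if $\alpha=\beta$, so let $\alpha<\beta$.

By linear duality, some affine map sends each $t_j^*f_j^*$ to $t_jf_j^*$. It maps each of the three lines spanned by $(1,0)$, $(0,1)$ and $(1,1)$ into itself. It therefore fixes the origin and is multiplication by a scalar $c$. From $c\alpha\ge\alpha$ and $c\beta\le\beta$ we get $c=1$, which proves the claim.

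A vector space is not a finite union of proper subspaces. So some $s'\in\mathcal N$ has $\sum_{j\le6}s_j't_jf_j^*\ne0$ for all $t\ne t^*$. Adding a large multiple of $s'$ to a particular solution makes all these sums larger than $\bar\varepsilon$ in norm.

Bars 7 and 8 contribute $K(t_7-t_8)(1,1)$. This is either zero or, for large $K$, makes the total larger than $\bar\varepsilon$ in norm.

*Proof of Lemma 4.* We use the familiar sum and difference of the two load conditions (Hemp 1973). Put $c^\pm=(1,\pm1)^T/2$, $g=Fc^+$ and $g'=Fc^-$. Then $x_j\ge|g_j|+|g_j'|$, and equilibrium reads

$$
\begin{aligned}
g_1+g_2&=2-(g_3-g_4)/2,& g_1-g_2&=-2(g_3+g_4),\\
g_3'+g_4'&=2-(g_1'-g_2')/2,& g_3'-g_4'&=-2(g_1'+g_2').
\end{aligned}
$$

Let $v=(g_1,g_2,g_3',g_4')$, $v'=(g_1',g_2',g_3,g_4)$ and $y=|v'|_1$. The equations give $\sum_jv_j\ge4-y/2$ and $v_j\ge1-5y/4$. Since $x_j-v_j\ge|v_j'|$, the cost is at least $4+y/2$.

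If the cost is at most $4+\delta$, then $y\le2\delta$ and $\sum_j(x_j-v_j)\le2\delta$. Also $x_j\ge v_j\ge1-5\delta/2>2/3$. So all bars are present, and

$$
1-3\delta\le v_j/x_j\le1,\qquad |v_j'|/x_j\le3\delta .
$$

The null space of $R_0$ contains

$$
\begin{aligned}
s^1&=(1,0,-\tfrac54,\tfrac34),& s^2&=(0,1,-\tfrac34,\tfrac54),\\
s^3&=(-\tfrac54,\tfrac34,1,0),& s^4&=(-\tfrac34,\tfrac54,0,1).
\end{aligned}
$$

Define $\psi_j(D)=(s^j)^TDc^+$ for $j=1,2$ and $\psi_j(D)=(s^j)^TDc^-$ for $j=3,4$. Since $s^j$ annihilates $R_0^TU$, Hooke's law gives

$$
\psi_j(D)=\varepsilon_jv_j/x_j+\sum_{i\ne j}s_i^j\varepsilon_iv_i'/x_i .
$$

Choose $j$ with the largest $\varepsilon_j$. As $\sum_{i\ne j}|s_i^j|=2$, we obtain $|\psi_j(D)/\varepsilon_j-1|\le9\delta$. The claim follows because $9\delta/(1-9\delta)\le10\delta$.

*Proof of Lemma 5.* Put $b=2\pi/m$ and $\phi(y)=y+y^2+b^2$. Let $y_0=-1/2$ and $y_{i+1}=\phi(y_i)$.

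We first show that $y_m\ge1/2$. Otherwise each step $b_i^2=y_i^2+b^2$, $i<m$, is less than 1. Since $\sqrt{y^2+b^2}\le b_i+y-y_i$ for $y\ge y_i$,

$$
\int_{y_i}^{y_{i+1}}\frac{dy}{y^2+b^2}\ge\frac1{b_i}-\frac1{b_i+b_i^2}=\frac1{1+b_i}>\frac12 .
$$

The sum of these integrals exceeds $m/2=\pi/b$, which is the integral over the whole line. This is a contradiction.

Let $\mathcal E$ consist of the numbers $\varepsilon_i=\min\{1,\tau_0+y_i\}$, $1\le i\le m$. Then $\varepsilon_1>1/4$ and $\varepsilon_m=1$. Given $\tau$, take the least $i$ with $\tau\le\varepsilon_i$, and put $y=\tau-\tau_0$.

If $i=1$, then $y_i\le\phi(y)$ because $y_0$ minimizes $\phi$. If $i>1$, the same inequality holds because $y>y_{i-1}$ and $\phi$ is increasing on $[-1/2,\infty)$. Hence $\varepsilon_i-\tau\le y_i-y\le y^2+b^2$.

*Proof of Lemma 6.* Equilibrium reads $\Pi F=h\Pi$, so

$$
\sum_jx_j\ge\operatorname{tr}F=\gamma L+\operatorname{tr}\big(F(I-\Pi)\big).
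$$

If the cost is at most $(\gamma-\delta)L$, there is thus a column $c$ of $I-\Pi$ for which $g=Fc$ satisfies $|g|_\infty\ge\delta$. Moreover, $\Pi g=h\Pi c=0$ and $|c|_1\le h|c|_2\le h$.

Call a vector $s$ in the null space of $\Pi$ *elementary* if $|s|_\infty=1$ and its support is minimal among the nonzero vectors of that space. There are finitely many elementary vectors. Let $s_*$ be the smallest absolute value of their nonzero entries. Let $\Psi$ consist of the functionals $D\mapsto s^TDc$, with $s$ elementary and $c$ a column of $I-\Pi$. Each of them satisfies $|\psi(D)|\le L^2\|D\|$.

Every nonzero vector in a subspace of $\mathbb R^L$ is a positive combination of at most $L$ elementary vectors whose nonzero entries have the same signs as its own (Rockafellar 1969). Apply this to $g$. Some coefficient is at least $\delta/L$, so there is an elementary $s$ with $s_ig_i>0$ and $|g_i|\ge\delta|s_i|/L$ on its support.

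All bars in this support are present. Since $s^T\Pi=0$,

$$
s^TDc=\sum_is_i\,e_i^Tc=\sum_{s_i\ne0}|s_i|\,\varepsilon_i\,|g_i|/x_i .
$$

Choose $j$ in the support with the largest $\varepsilon_j$. From $|g_i|\le hx_i$ and $x_j\le\gamma L$ we get

$$
\frac{\delta s_*^2}{\gamma L^2}\le\frac{s^TDc}{\varepsilon_j}\le Lh .
$$

Both claims follow with $\Lambda=\max\{Lh,\gamma L^2/(\delta s_*^2)\}$.
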